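# Row-Wise Federated Over-Air Subspace Tracking from Incomplete Data: The Exact Cost of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace tracking with missing entries when the rows of the data are spread over many nodes that communicate by over-air addition. Narayanamurthy, Vaswani and Ramamoorthy left this setting open. Let $r$ be the rank, $\rho$ the missing fraction, $\theta r<r/(1-\rho)$ the number of rows per node, $\Delta$ the subspace change, and $\epsilon\ll\Delta$ the target error. For large rank and high accuracy, we show that one tracking step costs

$$r^2\Big[\tfrac{\rho}{1-\rho}\log\tfrac1\epsilon-(\theta-1)_+\log\tfrac1\Delta\Big]$$

nats, to leading order. The lower bound covers all interactive protocols, and an explicit over-air algorithm attains it. The cost involves neither the ambient dimension nor the mini-batch size. If nodes hold at most $r$ rows, slow subspace change saves nothing to leading order, even when each node knows its rows of the previous subspace exactly.

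## 1 Introduction

Subspace tracking with missing data (ST-miss) is the problem of following a slowly moving $r$-dimensional subspace of $\mathbb R^n$ from incomplete samples. Narayanamurthy, Vaswani and Ramamoorthy [1] solve it when the samples (columns) are divided among nodes, and a center hears only a noisy sum of the nodes' transmissions. Their algorithm starts from the previous estimate and sends $nr$ symbols per power iteration. If the subspace moves by $\Delta$ per mini-batch, their error bound settles at $0.5\Delta$ or at the noise level. They close by asking whether the analysis extends to a row-wise federated model.

Row-wise data arise in sensor arrays, where a node sees a few coordinates of every sample and needs only its own rows of the basis. A node that knows these rows to accuracy $\Delta$ lacks only $\log(\Delta/\epsilon)$ nats per entry, so one might expect tracking to be far cheaper than starting afresh. We determine how far a row-wise extension of [1] can go, and find that this expectation is false.

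**Related Work.** Distributed power methods for row-partitioned data are developed in [2–5]. They treat complete data and give upper bounds. The lower bounds of [6, 7] concern models in which the entire subspace must be output, and so they grow with $n$. Lower bounds for correlation and covariance estimation from vertically split data appear in [8–10], and for over-air estimation in [11]. We know of no earlier lower bound for row-wise subspace recovery with missing entries or with a warm start.

Several of our ingredients are borrowed. The ratio $\rho/(1-\rho)$ is familiar from common randomness generation over erasure channels [12], and Lemma 3.7 adapts that converse. Adding up information across scales follows the spirit of [13]. Our algorithm combines the projected least squares (LS) step of [1] with retransmission of residuals [14], binning [15], and inverse probability weighting [16, 17].

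**Contributions.** First, we prove a lower bound for arbitrary nonlinear protocols with unlimited feedback (Theorem 3.2). The new idea is that, because the data are linear in the rows, a decoder that improves a warm start at one scale can be reused at every coarser scale. This turns $\log(\Delta/\epsilon)$ into $\log(1/\epsilon)$. Second, we give a polynomial-time over-air algorithm with the same leading constant (Theorem 4.1).

**Paper organization.** Sec. 2 formulates the problem. Sec. 3 gives the lower bound and Sec. 4 the algorithm. Sec. 5 concludes. The key lemmas are proved in Appendices A and B, using facts collected in Appendix C.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\dagger$ for the Moore–Penrose inverse, and $U_S$ for the columns of $U$ indexed by $S$. The sine of the largest principal angle between two column spans is $\mathrm{dist}(\cdot,\cdot)$. A *standard Gaussian* array has i.i.d. $\mathcal N(0,1)$ entries. Entropy $H$ and mutual information $I$ are in nats, and $\mathbf I$ is the identity. Limits are taken as $r\to\infty$, and "w.h.p." means with probability $1-o(1)$. The positive constants $c,C$ may depend on the fixed parameters and change between uses.

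### 2.2 Row-wise ST-miss

The previous subspace is spanned by a standard Gaussian $Q\in\mathbb R^{n\times r}$, so it is uniformly distributed. The current one is spanned by $P\in\mathbb R^{n\times r}$, with rows $p_i^\top$. A joint law of $(Q,P)$ is *admissible* if, w.h.p.,

$$\|P-Q\|\le\Delta\sqrt n\quad\text{(slow change)},\qquad \max_i\|p_i\|^2\le4r\quad\text{(incoherence)}.$$

The mini-batch is $Y=\mathcal P_\Omega(PA)$. Here $A=[a_1,\dots,a_\alpha]\in\mathbb R^{r\times\alpha}$ is standard Gaussian. The mask $\Omega$ omits each entry independently with probability $\rho$, as in the experiments of [1]. The objects $(Q,P)$, $A$ and $\Omega$ are independent.

There are $K$ nodes with $m=n/K$ rows each. Node $k$ knows its blocks $Q_k,\Omega_k,Y_k$ and has i.i.d. private randomness $\omega_k$. It outputs $\hat P_k\in\mathbb R^{m\times r}$. The stacked output $\hat P$ *succeeds* if

$$\mathrm{dist}(\hat P,P)\le\epsilon\quad\text{and all singular values of }\hat P/\sqrt n\text{ lie in }[1/2,2].$$

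Thus the nodes may settle on any well-conditioned basis, including a scaled orthonormal one.

### 2.3 Over-air constraints

Communication proceeds in rounds of predetermined lengths. In a round of length $b$, node $k$ sends any vector $u_k\in\mathbb R^b$ computed from what it knows. The center receives $\sum_ku_k+w$, where $w\sim\mathcal N(0,\sigma_c^2\mathbf I)$. The received power is limited: a sum of norm greater than $\sigma_c\sqrt{b\,\mathrm{SNR}}$ is scaled down to that norm before the noise is added.

The center has no data of its own. Its broadcasts are free and noiseless, and shared randomness is free. The cost $N$ is the total length of all rounds.

## 3 Lower Bound for Row-Wise ST-miss

### 3.1 Assumptions and Main Result

Write $\Lambda=\log(1/\epsilon)$.

**Assumption 3.1.** The constants $\rho\in(0,1)$ and $C_0\geq5$ are fixed, and the following hold.

1. **Node size:** $m\ge1$ and $m/r\to\theta\in[0,1/(1-\rho))$.
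2. **Dimensions:** $r^5\le n\le r^{C_0}$ and $2r/(1-\rho)\le\alpha\le r^{C_0}$.
3. **Accuracy:** $\Lambda/\log r\to\infty$ and $\Lambda=o(K/r^2)$.
4. **Subspace change:** $\Delta\le1/4$ and $\epsilon^2/\Delta^2\to\kappa\in[0,1)$.

Item 1 says that a node typically sees fewer than $r$ entries of a column, so it cannot complete columns alone. Define

$$\mathcal B=r^2\Big[\frac{\rho}{1-\rho}\log\frac1\epsilon-(\theta-1)_+\log\frac1\Delta\Big].$$

Items 1 and 4 imply $\mathcal B=\Theta(r^2\Lambda)$. Let $Z_k=(P_k,Q_k,\Omega_k,\omega_k)$.

**Theorem 3.2 (Lower bound).** *Under Assumption 3.1, there is an admissible law with the following property. Suppose each node computes its output from its own data, its private randomness and a common message $M$. If the output succeeds w.h.p., then*

$$I(M;A,Z_1,\dots,Z_K)\ge(1-\kappa-o(1))\,\mathcal B.$$

*In particular, every over-air protocol that succeeds w.h.p. satisfies*

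$$\tfrac N2\log(1+\mathrm{SNR})\ge(1-\kappa-o(1))\,\mathcal B.$$

Proof: See Sec. 3.3.

### 3.2 Discussion

Theorem 4.1 matches this bound when $\epsilon/\Delta\to0$ and $\mathrm{SNR}\to\infty$ with $\mathrm{SNR}\le r$. Both limits may be arbitrarily slow.

Consider $\theta\le1$. Error $(1+o(1))\Delta$ is free, since the nodes can output $Q$. Error $0.5\Delta$, the level in [1], already costs three quarters of the information needed to reach that error with no warm start. For $\theta>1$, each further row per node saves $r\log(1/\Delta)$ nats.

The message $M$ is arbitrary. The theorem therefore covers digital links, and even a helper who sees all the data and broadcasts to the nodes.

**Remark 3.3 (Many mini-batches).** The cost cannot be amortized over a fixed number $T$ of steps. Let the spanning matrices form a stationary Gaussian Markov chain whose consecutive pairs have the law in Sec. 3.3, with independent coefficient matrices $A^{(j)}$. At step $j$, append $A^{(<j)}$ to $M$, and treat a node's other innovations and masks as private randomness. If the total information is $O(r^2\Lambda)$, the proof gives $I(M;A^{(j)}\mid A^{(<j)})\ge(1-\kappa-o(1))\mathcal B$. These terms add over $j$.

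**Remark 3.4 (Outliers).** Suppose each observed entry is also corrupted arbitrarily with probability $\rho'$. Then the bound holds with $\rho+\rho'-\rho\rho'$ in place of $\rho$. A node can simulate such data by presenting some of its missing entries as observed zeros.

### 3.3 Proof of Theorem 3.2

For an over-air protocol, let $M$ consist of the received signals and the shared and center randomness. Given the past, a round of length $b$ carries at most $\frac b2\log(1+\mathrm{SNR})$ nats. So the second claim follows from the first.

For the first claim we may assume that $I(M;A,Z_1,\dots,Z_K)=O(r^2\Lambda)$. We bound the smaller quantity $I_A:=I(M;A)$.

**Hard instance.** Let $P,\Xi$ be independent and standard Gaussian, and set

$$\delta=(1-1/r)\min(\Delta,1/r),\qquad Q=\frac{P+\delta\Xi}{\sqrt{1+\delta^2}}.$$

The entries of $P-Q$ are i.i.d. Gaussian with variance at most $\delta^2$, so this law is admissible by Fact C.1. The $Z_k$ are i.i.d. Also, $\epsilon^2/\delta^2\to\kappa$ and $\log(1/\delta)=\log(1/\Delta)+O(\log r)$.

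**The basis chosen by the nodes.** Let $\mathcal S$ be the event that $\hat P$ succeeds and that the singular values of $P$ lie in $\sqrt n\pm2\sqrt r$. It holds w.h.p. On $\mathcal S$, obtain $\Gamma$ by rounding the entries of $\hat P^\dagger P$ to multiples of $\epsilon/r^2$. Off $\mathcal S$, round $\mathbf I$ instead. Then $\Gamma$ has singular values in $[1/3,3]$, takes at most $e^{(1+o(1))r^2\Lambda}$ values, and satisfies

$$\|\hat P\Gamma-P\|_F^2\le(1+o(1))\epsilon^2nr\quad\text{on }\mathcal S. \tag{1}$$

**Test nodes.** Let $J$ be an independent uniform element of $\{1,\dots,K\}$. Call $Z=(P^\circ,Q^\circ,\Omega^\circ,\omega^\circ)$ a *test node* if it is independent of $(J,A,M,\Gamma)$ and its law is within $1/r$ of that of $Z_1$ in total variation. Its data are $Y^\circ=\mathcal P_{\Omega^\circ}(P^\circ A)$. Its output $\hat P^\circ$ is produced by running the decoder of node $J$ with the message $M$. Although a test node took no part in the protocol, it decodes well.

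**Lemma 3.5 (Test nodes).** *There are $\beta=o(1)$ and a row index, which we label 1, such that every test node satisfies:*

*(a) $\|\hat P^\circ\Gamma-P^\circ\|_F\le\epsilon r^2$ with probability at least $1-\beta$;*

*(b) $\mathbb E\min(\|\Gamma^\top\hat p_1^\circ-p_1^\circ\|^2,T)\le(1+\beta)r\epsilon^2+\beta T$ for every $T>0$.*

From now on, $J$ is included in $M$. Fix the test node $Z$ whose law is that of $Z_1$ conditioned on every column having at most $(1-\rho)m+r^{2/3}$ observed entries. By Hoeffding's inequality, this event has probability at least $1-1/r$. Write $\mathcal V=(Z,Y^\circ)$ and $W=(M,\Gamma)$.

The main lemma says that the message and the basis together must describe $A$ at all scales.

**Lemma 3.6 (Reuse across scales).**

$$I(W;A\mid\mathcal V)\ge(1-\kappa)\Big(\frac1{1-\rho}-\theta\Big)r^2\Lambda-o(r^2\Lambda).$$

The next lemma limits how much of this description can be hidden in the choice of basis.

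**Lemma 3.7 (Choice of basis).** *If $\theta\ge1$, then $H(\Gamma\mid M,\mathcal V)=o(r^2\Lambda)$. If $\theta<1$, then*

$$H(\Gamma\mid M,\mathcal V)\le(1-\theta)\frac{1-\rho}{\rho}I_A+o(r^2\Lambda).$$

A node with more than $r$ rows must also learn the linear relations among them.

**Lemma 3.8 (Local relations).** *If $\theta>1$, then $I(M;\mathcal V)\ge(\theta-1)r^2\log(\Delta/\epsilon)-o(r^2\Lambda)$.*

**Combining the lemmas.** Since $Z$ is independent of $(A,M)$,

$$I_A=I(M;\mathcal V)+I(M;A\mid\mathcal V)\ge I(M;\mathcal V)+I(W;A\mid\mathcal V)-H(\Gamma\mid M,\mathcal V).$$

For $\theta\ge1$ this gives

$$I_A\ge r^2\Big[(\theta-1)\log\frac\Delta\epsilon+(1-\kappa)\Big(\frac1{1-\rho}-\theta\Big)\Lambda\Big]-o(r^2\Lambda)\ge(1-\kappa-o(1))\mathcal B.$$

For $\theta<1$ we drop $I(M;\mathcal V)$ and rearrange:

$$\frac{1-\theta(1-\rho)}{\rho}\,I_A\ge(1-\kappa)\frac{1-\theta(1-\rho)}{1-\rho}\,r^2\Lambda-o(r^2\Lambda).$$

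The factor involving $\theta$ cancels, and again $I_A\ge(1-\kappa-o(1))\mathcal B$. ∎

## 4 A Matching Over-Air Algorithm

### 4.1 Proposed Algorithm

Fix a small $\eta>0$ and keep only the first $\alpha_0=\lceil(1+\eta)r/(1-\rho)\rceil$ columns. In this section and Appendix B, $A$ denotes these columns divided by $\sqrt{\alpha_0}$, and constants may depend on $\eta$. Row $i$ of the rescaled data is $x_i=A^\top p_i$, observed on $\Omega_i\subseteq\{1,\dots,\alpha_0\}$.

The nodes need only the row space of $A$, which has $r(\alpha_0-r)\approx\frac\rho{1-\rho}r^2$ parameters. Given an estimate $U\in\mathbb R^{r\times\alpha_0}$ with columns $u_t$, define the linear map $F_i(U)$ by

$$(F_i(U)x)_t=\pi_t+\frac{\mathbf 1\{t\in\Omega_i\}}{1-\rho}(x_t-\pi_t),\qquad \pi_t=u_t^\top\big(U_{\Omega_i\setminus t}^\top\big)^\dagger x_{\Omega_i\setminus t}.$$

This is a debiased, leave-one-out form of projected LS. It reads only observed entries.

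To *send a sum at scale $\tau$* in a round of length $b$, the nodes multiply their vectors by $\sigma_c\sqrt{b\,\mathrm{SNR}}/(1.1\tau)$. The center undoes the scaling and broadcasts the result.

**Algorithm 1 (Row-wise refinement).** *Input:* a common estimate $U_0$ and an error bound $\tau_0$.

1. Let $V$ be a common orthonormal basis of $\ker U_0$. Set $E\leftarrow0\in\mathbb R^{r\times(\alpha_0-r)}$ and $\tau\leftarrow2\tau_0$.
2. Set $U=U_0+EV^\top$ and $S=V-U_0^\dagger E$.
3. For each row $i$, its node computes $\hat p_i=(U_{\Omega_i}^\top)^\dagger(x_i)_{\Omega_i}$ and $w_i=S^\top F_i(U)x_i$.
4. If $\tau\le\epsilon/r$, output the $\hat p_i$ and stop.
5. Send $\frac1n\sum_i\hat p_iw_i^\top$ at scale $\tau$, and add the result to $E$.
6. Set $\tau\leftarrow2\tau/\sqrt{\mathrm{SNR}}$ and return to step 2.

The input comes from one of the two initializations in Appendix B.

### 4.2 Guarantee

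Let $R=\frac12\log(\mathrm{SNR}/4)$.

**Theorem 4.1 (Upper bound).** *Let Assumption 3.1 hold and let $8\le\mathrm{SNR}\le r$. There is an over-air protocol that succeeds w.h.p. under every admissible law and has*

$$NR\le(1+o(1))\,\mathcal B.$$

*For $\theta\le1$ it does not use $Q$.*

### 4.3 Proof of Theorem 4.1

Call $U_0$ a *$\tau_0$-start* if $\tau_0\le r^{-5/4}$ and there is a matrix $\Theta_0$, with singular values in $[1/2,2]$, such that

$$\|U_0-\Theta_0A\|_F\le\tau_0,\qquad\big\|\tfrac1n\Theta_0^{-\top}P^\top P\Theta_0^{-1}-\mathbf I\big\|\le1/r.$$

Both $U_0$ and $\Theta_0$ may depend on the data. The *price* of a phase is $R$ times its number of channel uses.

**Lemma 4.2 (Refinement).** *From a $\tau_0$-start with $\tau_0\ge\epsilon$, Algorithm 1 succeeds w.h.p. at price at most $r(\alpha_0-r)\log(\tau_0/\epsilon)+O(r^2\log r)$.*

**Lemma 4.3 (Cold initialization).** *Without using $Q$, the nodes can w.h.p. obtain a common $r^{-5/4}$-start at price $O(r^2\log r)$.*

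**Lemma 4.4 (Warm initialization).** *Suppose $\theta>1$ and $\Delta\sqrt n\le r^{-6}$. Put $d=r-\lfloor(1-\eta)(1-\rho)m\rfloor+\lceil\eta r\rceil$. The nodes can w.h.p. obtain a common $(r^4\Delta\sqrt n)$-start at price at most $\alpha_0d\log(1/\Delta)+O(r^2\log r)$.*

When Lemma 4.4 applies, the total price is at most

$$\alpha_0d\log(1/\Delta)+r(\alpha_0-r)\log(\Delta/\epsilon)+O(r^2\log r).$$

Otherwise, either $\theta\le1$ or $\log(1/\Delta)=O(\log r)$. Lemma 4.3 then gives total price at most $r(\alpha_0-r)\Lambda+O(r^2\log r)$.

As $r\to\infty$ and then $\eta\to0$, we have $\alpha_0d/r^2\to\frac1{1-\rho}-\theta$ and $(\alpha_0-r)/r\to\frac\rho{1-\rho}$. Letting $\eta$ tend to zero slowly enough with $r$ gives price at most $(1+o(1))\mathcal B$ in both cases. ∎

## 5 Conclusions and Future Work

We determined the leading-order communication cost of row-wise ST-miss. It is governed by the rank and the missing fraction. For $\epsilon\ll\Delta$, slow change reduces it only when nodes hold more than $r$ rows.

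The matching algorithm is proved for exactly low-rank data without outliers. Three further questions remain open: (i) the exact constant when $\epsilon/\Delta$ stays bounded away from zero; (ii) the cost with few nodes or at moderate accuracy; and (iii) whether the lower bound persists when every node knows all of $Q$.

## Appendix A: Proof of Key Lemmas for Theorem 3.2

**Proof of Lemma 3.5.** The $Z_k$ and $A$ are independent, so

$$\frac1K\sum_kI(Z_k;A,M,\Gamma)\le\frac{I(M;A,Z_1,\dots,Z_K)+H(\Gamma)}K=O(r^2\Lambda/K)=o(1).$$

By Pinsker's inequality, $(J,A,M,\Gamma,Z_J)$ and $(J,A,M,\Gamma,Z)$ are $o(1)$ apart in total variation, uniformly over test nodes $Z$. It therefore suffices to prove both claims for the real node $J$.

By (1), the expectation of $\mathbf 1_{\mathcal S}\|\hat P_J\Gamma-P_J\|_F^2$ is at most $(1+o(1))\epsilon^2mr$. Markov's inequality gives (a). Some row index contributes at most a $1/m$ share of this expectation. That index satisfies (b), since $\mathcal S^c$ adds at most $T\Pr(\mathcal S^c)$. ∎

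We next show that, without a message, a row's data say little about the row.

**Lemma A.1.** *Let $S_1,\dots,S_\alpha\subset\mathbb R^r$ be fixed subspaces of codimension at least $cr$, and let $b_t$ be the projection of $a_t$ on $S_t$. If $e\in\mathbb R^r$ is standard Gaussian and independent of $A$, then $I(e;A^\top e\mid b_1,\dots,b_\alpha)\le Cr\log r$.*

*Proof.* Given $e$ and the $b_t$, the entries of $A^\top e$ are independent $\mathcal N(\mu_t,v_t)$. Here $\mu_t=\langle e,b_t\rangle$, and $v_t$ is the squared distance from $e$ to $S_t$. Let $\tilde e=e+\xi/\sqrt\alpha$ with $\xi$ an independent standard Gaussian, and define $\tilde\mu_t,\tilde v_t$ from $\tilde e$ in the same way.

Revealing $\tilde e$ gives $\frac r2\log(1+\alpha)$ nats about $e$. The remaining information is at most

$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu_t,v_t)\,\|\,\mathcal N(\tilde\mu_t,\tilde v_t)\big)\le\frac12\sum_t\mathbb E\Big[\frac{(v_t-\tilde v_t)^2}{v_t\tilde v_t}+\frac{(\mu_t-\tilde\mu_t)^2}{\tilde v_t}\Big].$$

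The $L^4$ norms of $v_t-\tilde v_t$ and $\mu_t-\tilde\mu_t$ are at most $Cr/\sqrt\alpha$ and $C\sqrt{r/\alpha}$. Those of $1/v_t$ and $1/\tilde v_t$ are at most $C/r$, by the inverse moments of the chi-square law. By Hölder's inequality, each summand is at most $C/\alpha$. ∎

**Proof of Lemma 3.6.** Let $\mathcal R=(\mathcal V,A^\top p_1^\circ)$. Since $\mathcal R$ is a function of $(\mathcal V,A)$, we have $I(W;A\mid\mathcal V)\ge I(W;A\mid\mathcal R)$.

Draw standard Gaussian $e,\xi\in\mathbb R^r$ and a one-row mask $\Omega'$, independently of each other and of everything else. Put

$$z=A^\top e,\qquad\mathcal F=(W,\mathcal R,\Omega',z_{\Omega'}),\qquad e_s=e+\xi/\sqrt s.$$

We bound $I(e;\mathcal F)$ from both sides.

*Step 1: one scale.* Fix $s\in[1,\epsilon^{-2}]$, let $u=\min(1,\delta\sqrt s)$, and define the standard Gaussian row

$$p=\sqrt{1-u^2}\,p_1^\circ+ue.$$

From $\mathcal F$ we can compute its data on $\Omega'$, because $A^\top p=\sqrt{1-u^2}A^\top p_1^\circ+uz$. From $(\mathcal F,e_s)$ we can compute $p+(u/\sqrt s)\xi$. Since $u/\sqrt s\le\delta$, we can add independent Gaussian noise to bring the noise level to $\delta$. Dividing by $\sqrt{1+\delta^2}$ gives a row $q$ such that $(p,q)$ is distributed as a row of $(P,Q)$.

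Replace the first rows of $P^\circ,Q^\circ,\Omega^\circ$ by $p,q,\Omega'$. This operation preserves the law of $Z_1$, so the result is again a test node. Its first output row $\hat p$ is computable from $(\mathcal F,e_s)$ and the independent noise. Estimate $e$ by projecting

$$\big(\Gamma^\top\hat p-\sqrt{1-u^2}\,p_1^\circ\big)/u$$

onto the ball of radius $2\sqrt{r/s}$ around $e_s$.

If $\|\xi\|\le2\sqrt r$, the ball contains $e$, and the squared error is at most $\min(u^{-2}\|\Gamma^\top\hat p-p\|^2,16r/s)$. Otherwise it is at most $4\|\xi\|^2/s$, which contributes $o(r/s)$ in expectation. Lemma 3.5(b) now gives, uniformly in $s$,

$$\mathrm{mmse}(s):=\mathbb E\|e-\mathbb E[e\mid\mathcal F,e_s]\|^2\le\frac rs\Big(\epsilon^2\max(s,\delta^{-2})+o(1)\Big).$$

*Step 2: all scales.* For $s\le1$ we use $\mathrm{mmse}(s)\le r$. By Fact C.3,

$$I(e;e_{\epsilon^{-2}}\mid\mathcal F)\le\frac r2\Big[2+\frac{\epsilon^2}{\delta^2}\log\frac1{\delta^2}+o(\Lambda)\Big]\le(\kappa+o(1))r\Lambda.$$

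On the other hand, $r\Lambda\le I(e;e_{\epsilon^{-2}})\le I(e;\mathcal F)+I(e;e_{\epsilon^{-2}}\mid\mathcal F)$. Hence

$$I(e;\mathcal F)\ge(1-\kappa-o(1))r\Lambda. \tag{2}$$

*Step 3: one direction carries a small share of the information.* Let $S_t$ be spanned by $p_1^\circ$ and the rows of $P^\circ$ observed in column $t$. Its codimension is at least

$$d_0=r-(1-\rho)m-r^{2/3}-1\ge cr.$$

Given $\mathcal R$, the projection of each $a_t$ on $S_t$ is fixed. The remaining components form a standard Gaussian vector $A^\perp$ in $\bigoplus_tS_t^\perp$. Since $e$ is independent of $(W,\mathcal R,\Omega')$,

$$I(e;\mathcal F)\le I(e,W;z_{\Omega'}\mid\mathcal R,\Omega')\le I(e;z\mid\mathcal R)+I(W;z_{\Omega'}\mid e,\Omega',\mathcal R).$$

The first term on the right is $O(r\log r)$ by Lemma A.1.

In the second term, $z_{\Omega'}$ is equivalent to $\Pi A^\perp$ for a block-diagonal projection $\Pi$. Its $t$-th block is zero if $t\notin\Omega'$, and otherwise projects on the component of $e$ in $S_t^\perp$. That component has a uniform direction, so $\mathbb E[\Pi\mid\mathcal R]\preceq\frac{1-\rho}{d_0}\mathbf I$. Fact C.4, applied given $\mathcal R$, yields

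$$I(e;\mathcal F)\le O(r\log r)+\frac{1-\rho}{d_0}I(W;A\mid\mathcal R).$$

Together with (2), this proves the lemma. ∎

**Proof of Lemma 3.7.** Let $h=H(\Gamma\mid M)$ and $m'=\min(m,r)$. We first show that

$$I(\Gamma;\mathcal V\mid M)\ge\frac{m'}r\big(h-o(r^2\Lambda)\big). \tag{3}$$

Form an $r\times r$ matrix $G$ from the first $m'$ rows of $P^\circ$ and $r-m'$ fresh standard Gaussian rows. It is independent of $W$. Let $T_i$ be row $i$ of $G\Gamma^{-1}$, with entries clipped to $[-r,r]$ and rounded to multiples of $\epsilon$.

W.h.p. no clipping occurs and $\sigma_{\min}(G)\ge1/r$. In that case $(G,T_1,\dots,T_r)$ determines $\Gamma^{-1}$, and hence $\Gamma$, to within $C\epsilon r^2$. This leaves at most $r^{Cr^2}$ candidates for $\Gamma$. Fact C.2(a) therefore gives

$$H(T_1,\dots,T_r\mid G,M)\ge h-o(r^2\Lambda).$$

By exchangeability, the entropy of a subfamily of the $T_i$ given $(G,M)$ depends only on its size. By submodularity, it is concave in that size. Hence

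$$H(T_1,\dots,T_{m'}\mid G,M)\ge\frac{m'}r\big(h-o(r^2\Lambda)\big).$$

The output $\hat P^\circ$ is a function of $(M,\mathcal V)$. By Lemma 3.5(a), it is w.h.p. within $3\epsilon r^2$ of $P^\circ\Gamma^{-1}$. So Fact C.2(a) also gives $H(T_1,\dots,T_{m'}\mid M,\mathcal V)=o(m'r\Lambda)$. The fresh rows are independent of everything else, so

$$I(\Gamma;\mathcal V\mid M)=I(\Gamma;\mathcal V,G\mid M)\ge I(T_1,\dots,T_{m'};\mathcal V\mid G,M).$$

This proves (3). It follows that $H(\Gamma\mid M,\mathcal V)\le(1-\theta)_+h+o(r^2\Lambda)$, which settles the case $\theta\ge1$.

Now let $\theta<1$. Given $Z$, the data $Y^\circ$ are equivalent to the projections of the $a_t$ on the spans of the observed rows. By rotation invariance, each such projection has mean at most $\frac{(1-\rho)m}r\mathbf I$. The conditioning on the mask can only lower this mean. By Fact C.4,

$$I(\Gamma;\mathcal V\mid M)\le I(W;\mathcal V)\le\frac{(1-\rho)m}rI(W;A)\le\frac{(1-\rho)m}r(I_A+h).$$

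Comparison with (3) gives $\rho h\le(1-\rho)I_A+o(r^2\Lambda)$, which completes the proof. ∎

**Proof of Lemma 3.8.** Split $P^\circ$ into its first $r$ rows $G$ and the rest $G'$. Split $\hat P^\circ$ into $\hat G,\hat G'$ likewise.

By Lemma 3.5(a) and Fact C.1, w.h.p. $\sigma_{\min}(\hat G)\ge1/(4r)$ and $\|\hat G'\|\le C\sqrt r$. Then $\|\Gamma-\hat G^{-1}G\|_F\le4\epsilon r^3$, and so

$$\|\hat G'\hat G^{-1}G-G'\|_F\le\epsilon r^4\quad\text{w.h.p.}$$

Let $\mathcal U=(G,Q^\circ,\Omega^\circ,\omega^\circ)$. The estimate $\hat G'\hat G^{-1}G$ is a function of $(\mathcal U,M,Y^\circ)$. Given $(\mathcal U,M)$, the entries of $G'$ are independent Gaussians of variance at least $\delta^2/2$. Any ball of radius $\epsilon r^4$ thus has conditional probability at most $(2\epsilon r^4/\delta)^{r(m-r)}$. Fact C.2(b) and the chain rule give

$$r(m-r)\log(\Delta/\epsilon)-o(r^2\Lambda)\le I(G';Y^\circ\mid\mathcal U,M)\le I(G';Y^\circ\mid\mathcal U)+I(M;Y^\circ\mid Z).$$

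The last term equals $I(M;\mathcal V)$. Let the subscript $-i$ denote all rows other than $i$. Independence of the rows and Lemma A.1 give

$$I(G';Y^\circ\mid\mathcal U)\le I(P^\circ;Y^\circ\mid\Omega^\circ)\le\sum_{i=1}^mI(p_i^\circ;Y_i^\circ\mid P_{-i}^\circ,Y_{-i}^\circ,\Omega^\circ)=O(r^2\log r).$$

This is $o(r^2\Lambda)$, and the lemma follows. ∎

## Appendix B: Proof of Key Lemmas for Theorem 4.1

Every round below has length $b\ge cr$, and there are at most $r^C$ rounds. So w.h.p. $\|w\|\le1.1\sigma_c\sqrt b$ in all of them. On this event we have the following.

**Contraction rule.** Suppose an error $D$ has $\|D\|_F\le\tau$, and the sum sent at scale $\tau$ is within $0.1\tau/\sqrt{\mathrm{SNR}}$ of $D$. Then the power limit is respected, and the broadcast is within $2\tau/\sqrt{\mathrm{SNR}}=e^{-R}\tau$ of $D$. Since $\mathrm{SNR}\le r$, a discrepancy of $Cr^{-3/4}\tau$ is small enough.

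In particular, a fixed sum with $O(r^2)$ entries and norm at most $r^2$ can be delivered to accuracy $r^{-2}$ at price $O(r^2\log r)$. The nodes send it repeatedly, while node 1 subtracts the current estimate.

By Hoeffding's inequality, Fact C.1 and a union bound, there is $c_0>0$ such that w.h.p.

$$\|A\|\le C,\qquad\sigma_r(A_{\Omega_i\setminus t})\ge c_0\quad\text{for all }i,t. \tag{4}$$

**Proof of Lemma 4.2.** Define $F_i^*$ as $F_i(A)$, except that $\pi_t=0$ whenever $\sigma_r(A_{\Omega_i\setminus t})<c_0$. The predictor $\pi_t$ does not depend on whether $t\in\Omega_i$. Hence, given $(P,A)$, the $F_i^*$ are independent with mean $\mathbf I$.

When $\|A\|\le C$, each row of $F_i^*$ has norm at most $C$. For such $A$ and incoherent $P$, the matrix $\mathcal T=\frac1n\sum_i(F_i^*-\mathbf I)\otimes p_ip_i^\top$ satisfies

$$\mathbb E\big[\|\mathcal T\|_F^2\mid P,A\big]\le Cr^3/n\le Cr^{-2}.$$

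So $\|\mathcal T\|_F\le r^{-3/4}$ w.h.p. The rest of the proof is deterministic.

Let $\Theta_1=(\Theta_0AU_0^\dagger)^{-1}$, so that $\|\Theta_1-\mathbf I\|\le C\tau_0$. Put $A_*=\Theta_1\Theta_0A$ and $P_*=P(\Theta_1\Theta_0)^{-1}$, and write $g_i^\top$ for the rows of $P_*$. Since $A_*U_0^\dagger=\mathbf I$,

$$A_*=U_0+E_*V^\top,\qquad E_*=\Theta_1(\Theta_0A-U_0)V,\qquad\|E_*\|_F\le2\tau_0.$$

Also $\|P_*^\top P_*/n-\mathbf I\|\le C/r$. By (4) and the invariance of LS prediction under a change of basis, $F_i(A_*)=F_i^*$.

We show by induction that $D=E_*-E$ satisfies $\|D\|_F\le\tau$. We have

$$x_i=U^\top g_i+VD^\top g_i,\qquad US=0,\qquad V^\top S=\mathbf I,\qquad F_i(U)U^\top=U^\top.$$

Therefore $w_i=S^\top F_i(U)VD^\top g_i$ and $\|\hat p_i-g_i\|\le C\|D^\top g_i\|$. Consequently,

$$\begin{aligned}\frac1n\sum_i\hat p_iw_i^\top-D={}&\frac1n\sum_i(\hat p_i-g_i)w_i^\top+\frac1n\sum_ig_ig_i^\top DV^\top(F_i(U)-F_i^*)^\top S\\&+\frac1n\sum_ig_ig_i^\top DV^\top(F_i^*-\mathbf I)^\top S+\Big(\frac{P_*^\top P_*}n-\mathbf I\Big)D.\end{aligned}$$

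By (4), each row of $F_i(U)$ is bounded and is $C$-Lipschitz in $U$ near $A_*$. Thus $\|F_i(U)\|\le C\sqrt r$ and $\|F_i(U)-F_i^*\|\le C\sqrt r\,\tau$. Since $\sum_i\|D^\top g_i\|^2\le Cn\tau^2$ and $\|P_*\|\le C\sqrt n$, the first two terms have Frobenius norm at most $C\sqrt r\,\tau^2$. The third is at most $C\|\mathcal T\|_F\tau$, and the fourth at most $C\tau/r$.

As $\tau\le2r^{-5/4}$, the total is at most $Cr^{-3/4}\tau$. The contraction rule completes the induction.

At termination, $\|\hat P-P_*\|_F\le C\epsilon\sqrt n/r$, which implies success. The algorithm uses $\lceil\log(2r\tau_0/\epsilon)/R\rceil$ rounds of length $r(\alpha_0-r)$, and $R\le\log r$. This gives the stated price. ∎

**Proof of Lemma 4.3.** Let $\Sigma=\frac1n\sum_ix_ix_i^\top$. Then $\Sigma=A'^\top A'$ with $A'=(P^\top P/n)^{1/2}A$. Define

$$\hat\Sigma_{st}=\frac1n\sum_i\frac{\mathbf 1\{s,t\in\Omega_i\}}{\Pr(s,t\in\Omega_i)}x_{is}x_{it}.$$

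Given incoherent $P$ and $\|A\|\le C$, this estimate is unbiased, with mean squared Frobenius error at most $Cr^2/n\le Cr^{-3}$. So $\|\hat\Sigma-\Sigma\|_F\le r^{-4/3}$ w.h.p.

Deliver $\hat\Sigma$ to accuracy $r^{-2}$. Let $U_0^\top U_0$ be a nearest positive semidefinite matrix of rank at most $r$ to the result. It is within $Cr^{-4/3}$ of $\Sigma$. By Fact C.5, $\|U_0-OA'\|_F\le Cr^{-4/3}\le r^{-5/4}$ for some orthogonal $O$. Take $\Theta_0=O(P^\top P/n)^{1/2}$. Its singular values lie in $1\pm(\Delta+o(1))$, as required. ∎

**Proof of Lemma 4.4.** Let $\ell=\lfloor(1-\eta)(1-\rho)m\rfloor$, $h=\lceil\eta r\rceil$ and $\gamma=\Delta\sqrt n$, so that $d=r-\ell+h$. Take $\eta$ small enough that $\ell-h\ge cr$. Split $a_t=(f_t,v_t)$ with $f_t\in\mathbb R^d$ and $v_t\in\mathbb R^{\ell-h}$. The nodes learn the $f_t$ over the air and solve for the $v_t$ locally.

W.h.p. every node observes at least $\ell$ entries of each column. For node $k$ and column $t$, the first $\ell$ of them form a vector

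$$y=B_1f_t+B_2v_t+\nu,\qquad\|\nu\|\le C\gamma,$$

where $[B_1,B_2]$ consists of the corresponding rows of $Q$. Using $B_2$ alone, choose $O\in\mathbb R^{h\times\ell}$ with orthonormal rows and $OB_2=0$. Then $OB_1$ is an $h\times d$ standard Gaussian matrix. By Fact C.1, w.h.p. for all $k,t$, the matrices $OB_1$ and $B_2$ have smallest singular value at least $c\sqrt r$, and $\|B_1\|\le C\sqrt r$.

Given a common estimate $\hat f_t$, node $k$ computes

$$(OB_1)^\dagger O(y-B_1\hat f_t)=\Pi_{kt}(f_t-\hat f_t)+(OB_1)^\dagger O\nu.$$

For fixed $t$, the $\Pi_{kt}$ are independent uniform projections of rank $h$ in $\mathbb R^d$. Hence

$$\mathbb E\Big\|\frac d{hK}\sum_k\Pi_{kt}-\mathbf I\Big\|_F^2\le\frac{d^2}{hK}\le Cr^{-3}.$$

W.h.p. all $\alpha_0$ of these deviations are at most $r^{-3/4}$.

The nodes send their vectors, multiplied by $d/(hK)$, for all $t$ in one round of length $\alpha_0d$. If the current error has Frobenius norm at most $\tau$, the sum differs from that error by at most $r^{-3/4}\tau+C\gamma$. So the contraction rule applies while $\tau\ge r\gamma$. Starting from $\hat f_t=0$ and $\tau=r$, and adding each broadcast to the estimates, we reach $\tau<r\gamma$ in at most $\log(1/\Delta)/R+1$ rounds.

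Each node now sets $\hat v_t=B_2^\dagger(y-B_1\hat f_t)$. It then holds its own estimate of $A$, with Frobenius error at most $\zeta:=r^2\gamma$.

To reach agreement, node 1 rounds its estimate to multiples of $\zeta$, calls the result $U_0$, and sends the integer multipliers modulo 7. This has price $O(r^2\log r)$. Every node's estimate is entrywise within $2.5\zeta$ of $U_0$, so the residues determine $U_0$. Finally, $\|U_0-A\|_F\le r^4\gamma\le r^{-2}$ and $\|P^\top P/n-\mathbf I\|\le C(\sqrt{r/n}+\Delta)\le1/r$. Thus $\Theta_0=\mathbf I$ works. ∎

## Appendix C: Preliminaries

**Fact C.1** [18, 19]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+x)$ with probability at least $1-2e^{-x^2/2}$. An $r\times r$ standard Gaussian matrix has $\Pr(\sigma_{\min}\le x/\sqrt r)\le Cx$.

**Fact C.2 (Fano's inequality).** (a) Suppose $X$ takes at most $e^a$ values and, with probability at least $1-\beta$, lies in a list of size at most $e^b$ determined by $Y$. Then $H(X\mid Y)\le b+\beta a+\log2$.

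(b) Suppose an event has probability $p$ under the law of $(X,Y,U)$, and at most $q$ when $X$ and $Y$ are drawn independently given $U$. Then $I(X;Y\mid U)\ge p\log(1/q)-\log2$.

**Fact C.3 (I-MMSE)** [20]. Let $\mathbb E\|e\|^2<\infty$ and $e_s=e+\xi/\sqrt s$, with $\xi$ standard Gaussian and independent of $(e,\mathcal F)$. Then

$$I(e;e_{s_0}\mid\mathcal F)=\frac12\int_0^{s_0}\mathbb E\|e-\mathbb E[e\mid\mathcal F,e_s]\|^2\,ds.$$

**Fact C.4 (Gaussian Brascamp–Lieb inequality,** see [21]**).** Let $X$ be standard Gaussian. Let $\Pi$ be a random orthogonal projection, independent of $(X,W)$, with $\mathbb E\Pi\preceq\lambda\mathbf I$. Then $I(W;\Pi X\mid\Pi)\le\lambda I(W;X)$.

To see this form, condition on $W$ and run the Ornstein–Uhlenbeck flow $X_s$ from $X$. Let $f_s$ be its density relative to the standard Gaussian. The relative entropy of $X$ equals $\int_0^\infty\mathbb E\|\nabla\log f_s(X_s)\|^2ds$. The same formula holds for $\Pi X$, with score $\mathbb E[\Pi\nabla\log f_s(X_s)\mid\Pi X_s]$. Apply Jensen's inequality, then average over $\Pi$ and $W$.

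**Fact C.5** [22]. For $U,A\in\mathbb R^{r\times b}$ with $\sigma_r(A)>0$, some orthogonal $O$ satisfies $\|U-OA\|_F\le C\|U^\top U-A^\top A\|_F/\sigma_r(A)$, with $C$ absolute.
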